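\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GB}{G_{\mathrm{BS}}}
\newcommand{\WB}{W_{\mathrm{BS}}}
\title{\textbf{Greedy Max-MMD Splitting Without an Oracle:\\ Worst-Case Bounds, a Counterexample and a Repair}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chakrabarty, Chakraborty and De split a sample of curves by moving observations one at a time so as to maximize a weighted Maximum Mean Discrepancy (MMD). Their analysis uses an oracle that replaces each curve by its population. We study the actual algorithm on an arbitrary dataset of size $n$. For the within-cluster sum of squares, its worst-case approximation ratio is of order $n^{2/3}$. Against a partition whose smaller part has $s$ points, the order is $\min\{s,n^2/s^2\}$. For the weighted MMD itself, the worst-case ratio is of order $n$. However, if the kernel matrix has rank $d$ and an optimal split has at least a fixed proportion of the data on each side, then the ratio is at most exponential in $d$, whatever the value of $n$. Exponential growth does occur. We also show that the oracle theorems on perfect and order preserving clustering fail for four populations, and we repair them by adding one sorting step. The modified algorithm is near-perfect without an oracle, provided that the population proportions are bounded below and the MMDs between populations are large compared with the spread within them.
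\end{abstract}

\section{Introduction}

A divisive clustering method must choose among exponentially many ways of cutting a dataset in two. For the sum of squares criterion, the best cut is NP-hard to find \cite{aloise}. An old remedy is to start a splinter group at the most outlying observation and enlarge it greedily, one observation at a time. This idea goes back to Macnaughton-Smith et al.\ \cite{mac}. It is the splitting step of DIANA \cite{kr}, and a similar rule splits categorical predictors in decision trees \cite{sliq}.

Chakrabarty, Chakraborty and De \cite{ccd} recently built two clustering algorithms for functional data, CURBS-I and CURBS-II, on a kernel version of this idea, which they call Algorithm BS. Its criterion is a weighted MMD \cite{gretton,jegelka}, so it can respond to differences in location, scale or shape. Their theory concerns an oracle version, in which observations from the same population are indistinguishable. It leaves open the question on which the method rests: how good is the best split on the greedy path when there is no oracle?

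Existing theory does not answer this question. Asymptotically perfect clustering of curves has been obtained by projections \cite{dhp} and by transformations of Gaussian processes \cite{cd}, and optimal rates are known for several Gaussian mixture models \cite{cz,ddw}. Deterministic or worst-case guarantees are available for $k$-means++ \cite{av}, spectral methods \cite{kk} and the minimization of Gini impurity \cite{lm}. All these results concern other algorithms. The closest in spirit is the analysis of Ward's agglomerative method in \cite{grs}, which includes a lower bound exponential in the dimension. We know of no earlier approximation guarantee for the splinter path.

The difficulty is that a transfer is never undone. The path can alternate between two populations, so that their contributions cancel and the difference between them stays invisible. Our results measure what such cancellation costs, first in variance and then in dimensions. Our contributions are the following.
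\begin{enumerate}
\item The oracle algorithms of \cite{ccd} can cut a population in two when there are four populations, for every characteristic kernel (Theorem \ref{t:oracle}).
\item The approximation ratio of Algorithm BS for kernel $2$-means is of exact order $n^{2/3}$. It is bounded, in every dimension, against partitions whose proportions are bounded below. This gives misclassification bounds for two separated populations (Theorem \ref{t:two}).
\item The ratio for the weighted MMD can be of order $n$, even for the Laplacian kernel. When an optimal split is balanced and the kernel matrix has rank $d$, the ratio is bounded independently of $n$, and its worst value is exponential in $d$ (Theorem \ref{t:gain}). This upper bound is our main technical result.
\item With one extra sorting step, recursive splitting is perfect and order preserving in the oracle setting for every number of populations. Without the oracle the same holds up to a small fraction of the data, if the populations are well separated and none is too small (Theorem \ref{t:pop}).
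\end{enumerate}

The upper bound in item 3 says that a greedy path cannot move fast for long while staying in a small ball. It resembles the theorem that self-contracted curves have bounded length \cite{mp,dddl}, and that analogy suggested both the bound and the helix showing its sharpness. Exponential bounds for self-contracted curves have been attributed to unpublished work of Angel, Bubeck, Merch\'an Rodr\'iguez and Nazarov, and we claim nothing about that problem. Greedy paths are not self-contracted, since they return to their starting point. Our proof shows that their displacements at different time scales are almost orthogonal. Its standard ingredients are a Vitali covering and the inequality between trace, rank and Hilbert--Schmidt norm.

Section 2 puts the MMD in geometric form, and Section 3 describes the algorithms. Sections 4 and 5 state the results with and without the oracle. Section 6 discusses their limits.

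\section{Prologue: the weighted MMD as a partial sum}

Let $X_1,\dots,X_n$ be observations, and let $k$ be a positive semi-definite kernel with feature map $\phi$ into a Hilbert space with norm $|\cdot|$. The MMD between two sets of observations is the distance between their mean feature vectors. Put
\[
x_i=\phi(X_i)-\frac1n\sum_j\phi(X_j),\qquad S_A=\sum_{i\in A}x_i,\qquad T=\sum_i|x_i|^2 .
\]
For a nonempty proper subset $A$ of the indices, the weighted MMD $d_w(A,A^c)$ of \cite{ccd} equals
\begin{equation}\label{e:G}
G(A)=\frac{n\,|S_A|^2}{|A|\,(n-|A|)}=T-W(A).
\end{equation}
Here $W(A)$ is the sum of squared distances of the feature vectors from the means of their own sides. We call $G(A)$ the \emph{gain} of the split. Write $G_{\max}$ and $W_{\min}$ for the optimal values. The two criteria have the same optimal splits, but their approximation ratios differ. A split is \emph{$\alpha$-balanced} if each side has at least $\alpha n$ observations.

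Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. Other dependence is shown by a subscript.

\section{Clustering Methodology}

By \eqref{e:G}, the splitting algorithm of \cite{ccd} takes the following form. It needs $O(n^2)$ operations once the kernel matrix is known. All our results hold however ties are broken.

\medskip\noindent\textbf{Algorithm BS}\smallskip\hrule\smallskip
\noindent\textbf{Input}: A dataset with centred feature vectors $x_1,\dots,x_n$. Set $A_0=\emptyset$.
\begin{enumerate}
\item For $r=1,\dots,n-1$, choose $i\notin A_{r-1}$ maximizing $|S_{A_{r-1}}+x_i|$, and set $A_r=A_{r-1}\cup\{i\}$.
\end{enumerate}
\textbf{Output}: A set $\widehat A$ of largest gain among the $A_r$, with $\GB=G(\widehat A)$ and $\WB=W(\widehat A)$.
\smallskip\hrule\medskip

Our modification keeps only the direction found by this algorithm, which is the MMD witness function of its split.

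\medskip\noindent\textbf{Algorithm RSS: Recursive Splitting with Sorting}\smallskip\hrule\smallskip
\noindent\textbf{Input}: A dataset and a number $J\le n$. Start with one cluster, and repeat $J-1$ times:
\begin{enumerate}
\item Run Algorithm BS within each non-singleton cluster, centring at the mean of that cluster. Select a cluster $E$ with the largest $\GB$.
\item If this value is zero, split $E$ arbitrarily. Otherwise put $u=S_{\widehat A}/|S_{\widehat A}|$, and split $E$ by an optimal $2$-means partition of the real numbers $\ip{x_i}{u}$, $i\in E$.
\end{enumerate}
\textbf{Output}: The resulting $J$ clusters.
\smallskip\hrule\medskip

Step 2 is solved by sorting \cite{fisher}. The projected gain of $\widehat A$ is $\GB$, so the new split has projected gain, and hence gain, at least $\GB$.

\section{Oracle analysis revisited}

The oracle algorithm BS* of \cite{ccd} is Algorithm BS with each $\phi(X_i)$ replaced by the mean feature vector of the sample from its population. The recursions CURBS-I* and CURBS-II* are built on it. The first never merges clusters. The second, when asked for two clusters, returns the output of BS*.

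\begin{definition}[Sarkar and Ghosh \cite{sg}]
Suppose that there are $K$ populations. A partition is \emph{perfect} if its clusters are the populations. A method returning $J$ clusters is \emph{perfect and order preserving} (POP) if it is perfect for $J=K$, divides no population for $J<K$, and mixes no two populations for $J>K$.
\end{definition}

Theorems 2 and 3 of \cite{ccd} assert, for every $K$, that CURBS-I* is perfect in large samples and that CURBS-II* is POP. Both assertions fail for $K=4$.

\begin{theorem}\label{t:oracle}
Let $k$ be a characteristic kernel on a space with at least three points. There are four distinct distributions with the following property. For independent samples of sizes $m,m,m,15m$, almost surely as $m\to\infty$, Algorithm BS* divides the second sample in proportions tending to $2:1$. Hence, for all large $m$, CURBS-I* is not perfect and CURBS-II* is not POP.
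\end{theorem}

\begin{remark}
The gap is in Lemma 3(b) of \cite{ccd}, where the populations not yet transferred are pooled into one mixture. The population being transferred can stay ahead of this mixture and still be overtaken by one of its components. The issue does not arise for $K\le3$.
\end{remark}

\section{Analysis without an oracle}

The results of this section are deterministic. They assume neither independence nor any model for the observations.

\subsection{Two populations and the within-cluster sum of squares}

\begin{theorem}\label{t:two}
Let $(A,A^c)$ be any split with $|A|=s=\alpha n\le n/2$. Let $\Delta$ be the MMD between its sides, and let $W=W(A)$.
\begin{enumerate}
\item[(a)] For every kernel and dataset, $\WB\le C\min\{s,\,n^2/s^2\}\,W$.
\item[(b)] If $\Delta>0$ and $W\le c\,\alpha^3n\Delta^2$, then Algorithm BS misclassifies at most $CW/(\alpha^2\Delta^2)$ observations relative to $(A,A^c)$. If, in addition, every feature vector is within $\Delta/8$ of the mean of its side, it misclassifies none.
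\item[(c)] Whenever $100\le s\le n/100$, there are a dataset in the plane, with the linear kernel, and a set $A$ of size $s$ for which $\WB\ge c\min\{s,\,n^2/s^2\}\,W>0$.
\end{enumerate}
In particular, the worst value of $\WB/W_{\min}$ over datasets of size $n$ is of order $n^{2/3}$.
\end{theorem}

Since $W/n$ is the average variance within the populations, part (b) bounds the misclassified fraction by a multiple of variance divided by squared MMD. The oracle setting is the case $W=0$.

\subsection{The weighted MMD}

Theorem \ref{t:two} is informative only if some split explains most of the variance. Outside that regime, the behaviour of the path depends on the dimension. Let $\eta_d$ be the smallest possible average distance of $x_1,\dots,x_n$ from a linear subspace of dimension at most $d$. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of the centred kernel matrix divided by $n$, then $\eta_d^2\le\sum_{j>d}\mu_j$.

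\begin{theorem}\label{t:gain}
\begin{enumerate}
\item[(a)] Suppose that some optimal split is $\alpha$-balanced. Then, for every $d\ge1$,
\[
\sqrt{\GB/n}+\eta_d\ \ge\ e^{-Cd/\alpha^2}\sqrt{G_{\max}/n}.
\]
In particular, $G_{\max}\le e^{2Cd/\alpha^2}\GB$ if the centred kernel matrix has rank at most $d$.
\item[(b)] For every sufficiently large $d$ and every $n\ge C^d$, there is a dataset in $\mathbb R^d$, with the linear kernel, whose optimal splits are all $\frac1{3200}$-balanced and for which $G_{\max}\ge e^{cd}\GB$.
\item[(c)] The bound $G_{\max}\le n\GB$ always holds. Conversely, let $k(x,y)=\kappa(\|x-y\|)$ be a positive semi-definite kernel on $L^2[0,1]$ with $\kappa$ strictly decreasing. For every large even $N$, there are $N$ curves with the following property. If each is repeated $m\ge1$ times, so that $n=mN$, then $G_{\max}\ge c_\kappa N\GB$. Moreover, some optimal split has equal sides, and Algorithm BS misclassifies at least $n/2-m$ observations relative to it.
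\end{enumerate}
\end{theorem}

Part (c) covers the Laplacian kernel used in \cite{ccd}. Taking $m=1$ gives a ratio of order $n$. Letting $m$ grow shows that the failure need not disappear in large samples.

\begin{remark}
Balance cannot be dropped from part (a). At the end of the proof of Theorem \ref{t:two} we give planar datasets with $G_{\max}\ge c\sqrt n\,\GB$.
\end{remark}

\begin{remark}\label{r:diana}
Take the dissimilarity $|x_i-x_j|^2$ in DIANA. Expanding the squares shows that, after $r\ge1$ transfers with sum $S$, DIANA chooses a vector $x$ maximizing $2\ip Sx+\frac r{n-1}|x|^2$. This implies inequality \eqref{e:slack} below, which is the only property of the path used for part (a). So part (a) also holds for the best split along the DIANA ordering, continued to the end.
\end{remark}

\subsection{Any number of populations}

Tight populations lie close to the span of their mean feature vectors. The estimate behind Theorem \ref{t:gain}(a) therefore forces the greedy path to find a useful direction, even for a kernel of infinite rank. The sorting step then keeps the cut away from every population.

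\begin{theorem}\label{t:pop}
Let the data consist of $K\ge2$ populations, each with at least $\alpha n$ observations. Let $\Delta>0$ be the smallest MMD between two of them, and let $W$ be the sum of squares of the feature vectors within populations. If $W\le c_\alpha n\Delta^2$, then the following statements hold.
\begin{enumerate}
\item[(a)] After at most $C_\alpha W/\Delta^2$ observations are disregarded, the same ones for all $J$, the successive partitions of Algorithm RSS are POP.
\item[(b)] The largest value of $\GB$ in Step 1 is at least $c_\alpha n\Delta^2$ while there are fewer than $K$ clusters, and at most $C_\alpha W$ afterwards.
\end{enumerate}
In particular, the oracle version of Algorithm RSS is POP for every $K$ and all sample sizes, provided that the sample mean embeddings are distinct.
\end{theorem}

When $W/(n\Delta^2)$ is small enough, the two bounds in (b) leave a gap. Stopping at any threshold in that gap recovers $K$.

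\section{Epilogue}

The greedy path is reliable when balanced populations explain most of the variance, and it retains a fixed share of a balanced optimum when the feature space has bounded dimension. Otherwise it can be no better than guessing, even where exact maximization of the weighted MMD separates the populations.

These conclusions describe one algorithm, and they do not show it to be the best available. For example, $k$-means++ has a bounded expected ratio for two clusters \cite{av}. Our constants are far from optimal, especially in Theorem \ref{t:pop}, and we do not give a data-driven threshold for estimating $K$. We have also not determined the base of the exponential in Theorem \ref{t:gain}, or the worst value of $G_{\max}/\GB$ in fixed dimension without balance.

\section{Proofs and technical details}

Complete proofs follow the references, in the Supplementary Material.

\section*{Supplementary Material}

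Number the vectors in the order of transfer, with the remaining one last. Write
\[
S_a=x_1+\dots+x_a,\qquad \delta_t=|S_t|^2-|S_{t-1}|^2,\qquad M=\max_a|S_a| .
\]
Then $S_0=S_n=0$, and $\GB\ge4M^2/n$ by \eqref{e:G}. The \emph{score} of a candidate $x$ at the partial sum $S$ is $2\ip Sx+|x|^2$. The algorithm chooses a candidate of largest score, so $\delta_{a+1}\ge2\ip{S_a}{x_t}+|x_t|^2$ for $a<t$. We use two consequences:
\begin{align}
\delta_t&\le\delta_r+2\sum_{i=r}^{t-1}\ip{x_i}{x_t}&&(1\le r<t\le n),\label{e:chain}\\
e(a,t)&:=\delta_{a+1}-2\ip{S_a}{x_t}\ge0&&(0\le a<t\le n).\label{e:slack}
\end{align}

\subsection*{Proof of Theorem \ref{t:oracle}}

Consider the vectors
\[
p_1=(20,0),\quad p_2=(4,2),\quad p_3=(3,19),\quad p_4=-\tfrac1{15}(27,21),
\]
which satisfy $p_1+p_2+p_3+15p_4=0$. Since the kernel is characteristic, the feature vectors of three distinct points form a nondegenerate triangle. Place a small similar copy of $p_1,\dots,p_4$ inside it. Each of these four points is the mean embedding of a distribution on the three vertices, and we take these as the populations. After centring and rescaling, the four oracle vectors converge almost surely to $p_1,\dots,p_4$.

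The first vector has the largest norm, so all its copies are transferred first. From then on, divide the scores by $2m$. Up to $o(1)$, they are the inner products with $S/m$. Population 4 has a negative score until the others are exhausted, while populations 2 and 3 have positive scores. Now
\[
\ip{p_1+\theta p_2}{p_3-p_2}=-20+30\theta,\qquad \ip{p_3}{p_3-p_2}=320>0 .
\]
So population 2 is transferred until $(2/3+o(1))m$ of its members have moved. Population 3 then overtakes it and stays ahead until exhausted. The rest of population 2 follows, and population 4 comes last. At the first four changes of population, the limits are as follows.
\[
\begin{array}{c|cccc}
r/m&1&5/3&8/3&3\\\hline
S_r/m&(20,0)&(68,4)/3&(77,61)/3&(27,21)\\
|S_r|^2/\{r(n-r)\}&400/17&4640/245&9650/368&26
\end{array}
\]
The third value in the last row exceeds $26.2$ and is the largest. For $g>0$, the function $|S_r|^2-g\,r(n-r)$ is strictly convex in $r$ between consecutive changes, and it vanishes at $r=0$ and $r=n$. Take $g$ to be the ratio at the third change. It follows that, for large $m$, the gain is maximized exactly there.

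This split divides population 2. CURBS-II* returns it for $J=2$. CURBS-I* either returns a single cluster or makes this split and never undoes it. \qed

\subsection*{Proof of Theorem \ref{t:two}}

\textit{(a)} If $\Delta=0$, then $W=T$ and there is nothing to prove. Otherwise rescale so that $\Delta=1$. There is a unit vector $u$ such that $x_i=m_i+w_i$, where $m_i=(1-\alpha)u$ on $A$, $m_i=-\alpha u$ on $A^c$, and $\sum_i|w_i|^2=W$. Also $\WB\le T\le W+s$.

\smallskip\noindent\underline{Case 1 ($\max_i|w_i|\le1/8$)}: Let $\Gamma$ be the side containing the first transferred vector. Write its mean as $qu'$ and the other mean as $-(1-q)u'$, where $u'=\pm u$. Since $x_1$ has the largest norm, $q+1/8\ge|x_1|\ge1-q$, so $q\ge7/16$.

Suppose that the first $r\ge1$ vectors belong to $\Gamma$. For candidates $x$ from $\Gamma$ and $y$ from the other side,
\[
|S_r+x|^2-|S_r+y|^2=\ip{2S_r+x+y}{x-y}.
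\]
The vector $(2S_r+x+y)/(2r+2)$ is within $1/8$ of $(q-\frac1{2r+2})u'$, and this coefficient is at least $3/16$. The vector $x-y$ is within $1/4$ of $u'$. Both make an angle smaller than $\pi/4$ with $u'$, so their inner product is positive. Thus all of $\Gamma$ is transferred first, and $\WB\le W$.

\smallskip\noindent\underline{Case 2 ($\max_i|w_i|>1/8$)}: Here $W>1/64$, so $\WB\le65sW$. It remains to prove that $\WB\le CW/\alpha^2$.

Call $i$ \emph{quiet} if $|w_i|\le|m_i|/20$, and \emph{noisy} otherwise. Since $|m_i|\ge\alpha$, there are at most $400W/\alpha^2$ noisy indices. Each satisfies $|x_i|\le21|w_i|\le420|w_i|^2/\alpha$, so
\[
R:=\sum_{i\text{ noisy}}|x_i|\le420W/\alpha .\]
Put $\gamma=\alpha(1-\alpha)$. Quiet vectors $x$ from $A$ and $y$ from $A^c$ satisfy
\begin{equation}\label{e:quiet}
|x|,|y|\le1.05,\qquad \ip xy\le-0.89\gamma,\qquad |\alpha x+(1-\alpha)y|\le\gamma/10 .
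\end{equation}

If one side has no quiet index, then $s\le400W/\alpha^2$ and we are done. Otherwise list the quiet indices in order, and divide them into maximal runs from the same side. Let $t_1<\dots<t_N$ be the first indices of the runs, where $N\ge2$. Put $\tau=t_{N-1}$, and let $Q$ be the number of quiet indices before $\tau$.

Start from $\delta_{t_1}=|x_{t_1}|^2+2\sum_{i<t_1}\ip{x_i}{x_{t_1}}$, and apply \eqref{e:chain} to $(t_j,t_{j+1})$ for $j\le N-2$. Each index before $\tau$ occurs once, and each quiet one is paired with a quiet vector from the opposite side. Hence
\[
\delta_\tau\le1.11+2.1R-1.78\gamma Q .
\]
At step $\tau$, quiet vectors from both sides are still available. Averaging \eqref{e:slack} over two such vectors, with the weights in \eqref{e:quiet}, gives
\[
\delta_\tau\ge-\tfrac\gamma5|S_{\tau-1}|\ge-\tfrac\gamma5(1.05Q+R).
\]
Therefore $Q\le C(1+R)/\alpha\le CW/\alpha^2$.

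The split just before $t_N$ agrees with $(A,A^c)$ except possibly at these $Q$ indices and the noisy ones. Using the two true means as centres, its sum of squares is at most $2W+2(Q+400W/\alpha^2)$. This proves (a).

\medskip\noindent\textit{(b)} Again let $\Delta=1$, and let $\widehat m_i$ be the mean of the output cluster containing $i$. By (a) and the hypothesis, with $c$ small,
\[
\sum_i|m_i-\widehat m_i|^2\le2(W+\WB)\le s/16 .
\]
So each true mean is within $1/4$ of an output mean, and these two output means are distinct. Under this matching, each misclassified index contributes at least $9/16$ to the sum. Their number is thus at most $4(W+\WB)\le CW/\alpha^2$.

Under the additional assumption, $\WB\le W$ by Case 1. Every vector is within $3/8$ of its matched output mean and at distance at least $5/8$ from the other. Any misclassification would therefore give $\WB>W$.

\medskip\noindent\textit{(c)} Let $L$ be an integer with $s\le L\le n/3$, and put $\beta=4(\alpha+1/L)$. Take one copy of $o=(-1,1)$, $L$ copies of $g=(1/L,\beta)$, and $s$ copies of $f=(1,0)$, which form $A$. Let the remaining $n-L-s-1\ge n/2$ vectors equal
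\[
b=(b_1,b_2)=-\frac{(s,\,1+L\beta)}{n-L-s-1}.
\]
The vectors sum to zero, $|b_1|\le2\alpha$, and $|b_2|\le\beta\le0.08$.

The path starts at $o$. From then until a copy of $b$ is moved, the partial sum $(\xi,\zeta)$ has $\xi\ge-1$ and $\zeta\ge1$. So the score of $b$ is at most $4\alpha+4\alpha^2<5\alpha$, and the score of $g$ is at least $2\beta-2/L\ge8\alpha$. The score of $f$ is $2\xi+1$. It is nonpositive while only $o$ and at most $L/2$ copies of $g$ have moved, and it is at least $1$ after all copies of $g$ have moved. Thus more than $L/2$ copies of $g$ precede every $f$, and the copies of $b$ come last.

Take $L=s$. Every split on the path has a side containing at least $s/2$ copies of $f$ and at least $s/2$ vectors of norm at most $1/4$. Hence $\WB\ge s/8$. On the other hand,
\[
W\le|o-b|^2+s|g-b|^2\le C(1+s\alpha^2).
\]
This proves (c). The final assertion follows from (a), applied to an optimal split, and from (c) with $s=\lfloor n^{2/3}\rfloor$. \qed

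\medskip
For the example promised in Remark 2, take $L=\lfloor n/3\rfloor$ and $s=\lfloor\sqrt n\rfloor$, so that $|g|,|b|\le C/\sqrt n$. Then $|S_r|^2\le Cr$ for $r\le L/2$, and $|S_r|^2\le Cn$ for $L/2<r\le L+s+1$. Afterwards $S_r=-(n-r)b$. So $\GB\le C$, whereas $G(A)\ge s$.

\subsection*{Proof of Theorem \ref{t:gain}}

Part (a) rests on the following lemma.

\begin{lemma}\label{l:key}
Suppose that \eqref{e:slack} holds and that at least $\beta n$ of the vectors have norm at least $v$, where $\beta,v>0$. Then $M/n+\eta_d\ge v\,e^{-Cd/\beta^2}$ for every $d\ge1$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto a subspace attaining $\eta_d$. Call a speed $\lambda$ \emph{admissible} if
\[
200(M/n+\eta_d)/\beta\le\lambda\le v/4 .
\]
For each admissible speed, we attach unit vectors to a positive proportion of the times. Vectors belonging to very different speeds will be almost orthogonal. This limits the number of speeds.

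\smallskip\noindent\underline{Step 1 (intervals on which the path has speed $\lambda$)}: For an interval of integers $I\subseteq\{0,\dots,n\}$, put
\[
\omega(I)=\min_z\sum_{a\in I}|S_a-z|,
\]
and let $z_I$ be a minimizer. The function $\omega$ increases under inclusion. Call $I$ \emph{active} if $\omega(I)\ge\lambda|I|^2$. Since $\omega(I)\le M|I|$, an active interval has at most $M/\lambda\le\beta n/200$ elements. If $|x_t|\ge v$, then $\{t-1,t\}$ is active. So the active intervals that are maximal under inclusion cover at least $\beta n$ times.

For such an interval $I$, with $\ell=|I|$, write $I_j=I+j\ell$ and $I^*=I_{-1}\cup I_0\cup\dots\cup I_4$. Discard $I$ if $I^*\not\subseteq\{0,\dots,n\}$. This loses at most $7\beta n/200$ times. Go through the remaining intervals in order of decreasing length, keeping $I$ if $I^*$ is disjoint from the starred intervals already kept. Call the resulting family $\mathcal I$. Each skipped interval lies within distance $6\ell$ of $I^*$ for some $I\in\mathcal I$, so
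\begin{equation}\label{e:cover}
\sum_{I\in\mathcal I}|I|\ge\beta n/36 .
\end{equation}

By maximality, every interval containing $I^*$ is inactive. If $H\subseteq H'$ are inactive and $|H'|\le2|H|$, then
\[
|z_H-z_{H'}|\le\{\omega(H)+\omega(H')\}/|H|\le5\lambda|H| .
\]
Repeated doubling gives $|z_{I^*}-z_H|\le10\lambda|H|$ for every interval $H\supseteq I^*$. For consecutive members $I,I'$ of $\mathcal I$, take $H$ to be the smallest interval containing $I^*\cup I'^*$. Summing gives
\begin{equation}\label{e:centres}
\sum_{I,I'\text{ consecutive}}|z_{I^*}-z_{I'^*}|\le C\lambda n .
\end{equation}

\smallskip\noindent\underline{Step 2 (inequality \eqref{e:slack} is nearly tight)}: Since $\omega(I^*)\le36\lambda\ell^2$, we can choose times $p\in I_{-1}$, $q\in I_1$ and $r\in I_4$ at which the path is within $36\lambda\ell$ of $z_{I^*}$. Call $(p,q)$ and $(q,r)$ the two \emph{segments} of $I$. Their lengths lie between $\ell$ and $6\ell$. For a segment $P=(i,j)$ of $I$, define
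\[
\bar x_P=\frac{S_j-S_i}{j-i},\qquad
\bar S_P=\frac1{j-i}\sum_{a=i}^{j-1}S_a,\qquad
\bar\delta_P=\frac1{j-i}\sum_{t=i+1}^{j}\delta_t=\ip{\bar x_P}{S_i+S_j}.
\]
Then $|\bar x_P|\le72\lambda$, $|\bar S_P-z_{I^*}|\le36\lambda\ell$ and $|\bar\delta_P|\le C\lambda M$.

List all segments from left to right. For consecutive segments $P=(i,j)$ and $P'=(i',j')$, the average of $e(a,t)$ over $i\le a<j$ and $i'<t\le j'$ is nonnegative, and it equals
\[
\bar\delta_P-2\ip{\bar S_P}{\bar x_{P'}}
=\bar\delta_P-\bar\delta_{P'}+\ip{\bar x_{P'}}{S_{i'}+S_{j'}-2\bar S_P}.
\]
If $P$ belongs to $I$ and $P'$ to $I'$, possibly with $I=I'$, the last term is at most $C\lambda(\lambda|I|+\lambda|I'|+|z_{I^*}-z_{I'^*}|)$. Now sum over consecutive segments. The terms $\bar\delta_P$ telescope, and \eqref{e:centres} bounds the total by $C\lambda M+C\lambda^2n\le C\lambda^2n$. Let $\sigma_I$ denote the average corresponding to the two segments of $I$. Since all the averages are nonnegative,
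\begin{equation}\label{e:sigma}
\sum_{I\in\mathcal I}\sigma_I\le C\lambda^2n .
\end{equation}

\smallskip\noindent\underline{Step 3 (a direction that the next vectors avoid)}: Fix $I\in\mathcal I$, and put $E(a)=\sum_{q<t\le r}e(a,t)$ for $a\in I$. The average of $E$ over $I$ is at most
\[
\bar E:=36\ell\sigma_I+\lambda^2\ell^2 .
\]
For $a,a'\in I$, we have
\[
2\ip{S_a-S_{a'}}{x_t}=\delta_{a+1}-\delta_{a'+1}-e(a,t)+e(a',t).
\]
Subtract the average over $q<t\le r$, and use $e\ge0$. With $\bar x=\bar x_{(q,r)}$, this gives
\begin{equation}\label{e:mixed}
\sum_{q<t\le r}|\ip{S_a-S_{a'}}{x_t-\bar x}|\le E(a)+E(a').
\end{equation}
The average of $|S_a-S_{a'}|$ over $I\times I$ is at least $\omega(I)/\ell\ge\lambda\ell$. So some pair satisfies
\[
|S_a-S_{a'}|\ge\frac{\lambda\ell}2\Bigl(1+\frac{E(a)+E(a')}{2\bar E}\Bigr).
\]
Let $\theta_I$ be the unit vector in the direction of $S_a-S_{a'}$. By \eqref{e:mixed},
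\[
\sum_{q<t\le r}|\ip{\theta_I}{x_t}|\le\frac{4\bar E}{\lambda\ell}+6\ell|\bar x|\le C(\sigma_I/\lambda+\lambda\ell).
\]
Since $I_2\cup I_3\subseteq(q,r]$, inequality \eqref{e:sigma} yields
\begin{equation}\label{e:avoid}
\sum_{I\in\mathcal I}\ \sum_{t\in I_2\cup I_3}|\ip{\theta_I}{x_t}|\le C\lambda n .
\end{equation}
Up to sign, $S_a-S_{a'}$ is a sum of vectors $x_t$ with $t\in I$. Hence, for every seminorm $\nu$,
\begin{equation}\label{e:semi}
|I|\,\nu(\theta_I)\le\frac2\lambda\sum_{t\in I}\nu(x_t).
\end{equation}

Define $f_\lambda(t)=\theta_I$ for $t\in I_3$, $I\in\mathcal I$, and $f_\lambda(t)=0$ at all other times. Taking $\nu(x)=|x-\Pi x|$ in \eqref{e:semi} gives
\[
\sum_t\nu(f_\lambda(t))^2\le\sum_t\nu(f_\lambda(t))\le2n\eta_d/\lambda\le\beta n/100 .
\]
Together with \eqref{e:cover}, this shows that
\begin{equation}\label{e:mass}
\sum_t|\Pi f_\lambda(t)|^2\ge\beta n/60 .
\end{equation}

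\smallskip\noindent\underline{Step 4 (different speeds give almost orthogonal vectors)}: We claim that, for admissible $\lambda\le\lambda'$,
\begin{equation}\label{e:orth}
\sum_t\ip{f_\lambda(t)}{f_{\lambda'}(t)}^2\le Cn\lambda/\lambda' .
\end{equation}
This is trivial if $\lambda'\le900\lambda$. Otherwise let $I$ and $I'$ belong to the families for $\lambda$ and $\lambda'$, with lengths $\ell$ and $\ell'$, and suppose that $I_3$ meets $I'_3$. The interval $I^*\cup I'^*$ is inactive at speed $\lambda$, so
\[
\lambda'\ell'^2\le\omega(I')\le36\lambda(\ell+\ell')^2 .
\]
This forces $\ell'\le\ell/4$, and therefore $I'\subseteq I_2\cup I_3$. Apply \eqref{e:semi} to each such $I'$, with $\nu=|\ip{\theta_I}{\cdot}|$. The intervals $I'$ are disjoint, so
\[
\sum_t|\ip{f_\lambda(t)}{f_{\lambda'}(t)}|\le\frac2{\lambda'}\sum_{I}\sum_{t\in I_2\cup I_3}|\ip{\theta_I}{x_t}| .
\]
Now \eqref{e:avoid} proves \eqref{e:orth}.

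\smallskip\noindent\underline{Step 5 (counting speeds)}: Put $\lambda_j=2^{-j}v/4$, and let $m\ge0$ be the first index for which $\lambda_m$ is not admissible. It exists because $M>0$. Put $B_t=\sum_{j<m}f_{\lambda_j}(t)\otimes f_{\lambda_j}(t)$. By \eqref{e:orth}, $\sum_t\|B_t\|_{\mathrm{HS}}^2\le Cmn$. By \eqref{e:mass} and the Cauchy--Schwarz inequality,
\[
\frac{\beta mn}{60}\le\sum_t\operatorname{tr}(\Pi B_t)\le\sqrt d\sum_t\|B_t\|_{\mathrm{HS}}\le Cn\sqrt{dm}.
\]
Thus $m\le Cd/\beta^2$. Since $\lambda_m$ is not admissible, $M/n+\eta_d>2^{-m}\beta v/800$. The lemma follows on enlarging $C$.
\end{proof}

\noindent\textit{(a)} We may assume that $\tau=\sqrt{G_{\max}/n}$ is positive. By \eqref{e:G}, every set $D$ satisfies $|S_D|^2\le|D|\,n\tau^2$, and the balanced optimal set $A$ satisfies $|S_A|\ge\tau n\sqrt{\alpha/2}$. Put $v=\tau\sqrt\alpha/4$ and $D=\{i\in A:|x_i|\ge v\}$. Then
\[
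|S_D|\ge|S_A|-nv\ge\tau n\sqrt\alpha/4,
\]
so $|D|\ge\alpha n/16$. Apply Lemma \ref{l:key} with $\beta=\alpha/16$, and use $M/n\le\sqrt{\GB/n}$.

\medskip\noindent\textit{(b)} Put $p=\lfloor(d-1)/2\rfloor$, $q=15/16$ and $\varepsilon^2=8q^p$. In $\mathbb C^p=\mathbb R^{2p}$, define
\[
w_t=\bigl(q^{j/2}e^{\mathrm it2^{-j}}\bigr)_{0\le j<p},\qquad
z_t=\Bigl(\frac{q^{j/2}e^{\mathrm it2^{-j}}}{1-e^{-\mathrm i2^{-j}}}\Bigr)_{0\le j<p}.
\]
Then $z_t-z_{t-1}=w_t$ and $|w_t|\le4$. The norm $Z=|z_t|\le C2^p$ does not depend on $t$. We first show that
\begin{equation}\label{e:helix}
\Gamma(m):=\sum_{l=1}^m\ip{w_0}{w_l}=\sum_{j<p}q^j\sum_{l=1}^m\cos(l2^{-j})>-\varepsilon^2m\qquad(m\ge1).
\end{equation}
Let $b\ge0$ be the integer with $m\le2^b<2m$. The inner sum is at least $m/2$ for $j\ge b$, and it is always at least $-\pi2^j$. Also $\varepsilon^2m=\sum_{j\ge p}q^jm/2$. Hence
\[
\Gamma(m)+\varepsilon^2m\ge\frac m2\sum_{j\ge b}q^j-\pi\sum_{j<b}(2q)^j\ge\Bigl(8-\frac{16\pi}7\Bigr)mq^b>0 .
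\]

Put $h=\lfloor n/3\rfloor$, and define $x_t=(y_t,v_t)\in\mathbb R\times\mathbb C^p$ in three groups:
\[
(y_t,v_t)=
\begin{cases}
\bigl(2\varepsilon\sqrt{n/t},\ z_h/h\bigr),&t\le h,\\
\bigl(\varepsilon(n+1-2t)/n,\ w_t\bigr),&h<t\le n-h,\\
\bigl(-y_{n+1-t},\ -z_{n-h}/h\bigr),&t>n-h.
\end{cases}
\]
These vectors sum to zero. Since $n\ge C^d$, we may assume that $|v_t|\le4$ and $\varepsilon^2n>(Z+4)^2$. Write $S_a=(\rho_a,V_a)$. Then $|V_a|\le Z$ and $0\le\rho_a\le4\varepsilon\sqrt{n\min\{a,n-a\}}$. Moreover $\rho_a\ge2\varepsilon\sqrt{na}$ for $a\le h$, while $\rho_a\ge\varepsilon n$ and $V_a=z_a$ for $h\le a\le n-h$.

We check that this is the greedy order. For $t>a+1$, write $|S_a+x_{a+1}|^2-|S_a+x_t|^2=Y+U$, where
\[
Y=(y_{a+1}-y_t)(2\rho_a+y_{a+1}+y_t)
\]
comes from the first coordinate and $U\ge-(Z+4)^2$ comes from the others.
\begin{itemize}
\item Suppose that $a+1$ and $t$ are both in the first group or both in the last. Then $U=0$ and $Y>0$. For the last group, this follows from $0\le\rho_a+y_t<\rho_{a+1}$.
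\item Suppose that both are in the middle group, and put $m=t-a-1$. Then $Y\ge2\varepsilon^2m$. Since $|z_t|$ is constant, $U=2\ip{z_{t-1}-z_a}{w_t}=2\Gamma(m)$. So $Y+U>0$ by \eqref{e:helix}.
\item Suppose that they are in different groups and $(a,t)\ne(0,n)$. Then $Y\ge\varepsilon^2n$, so $Y+U>0$. Indeed, $Y\ge y_1^2-y_2^2$ if $a=0$, and $Y\ge\rho_ay_{a+1}/2$ if $1\le a<h$, and $Y\ge2\varepsilon(\rho_a-\varepsilon)$ if $a\ge h$.
\end{itemize}
The only tie is between $x_1$ and $x_n$ at the first step. If $x_n$ is chosen, the same calculation applies to the sequence $-x_{n+1-t}$. The order is then reversed, which gives the same splits. In either case, the bounds on $\rho_a$ and $V_a$ give $\GB\le34\varepsilon^2n$.

Let $A$ consist of the middle indices with $\cos t>0$. One real coordinate of $S_A$ is
\[
\sum_{h<t\le n-h}\max\{\cos t,0\}\ge\frac12\sum_{h<t\le n-h}(\cos t+\cos^2t)\ge\frac n{12}-C .
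\]
Thus $G_{\max}\ge n/50$, and $G_{\max}/\GB\ge e^{cd}$ for large $d$. Finally, a set of $s\le n/2$ indices has $|\sum v_t|\le4s$ and $|\sum y_t|\le\rho_s$. Its gain is therefore at most $32s+32\varepsilon^2n$. Once $32\varepsilon^2\le1/100$, an optimal set must have $s\ge n/3200$.

\medskip\noindent\textit{(c)} The first step gives $\GB\ge\max_i|x_i|^2\ge T/n\ge G_{\max}/n$.

For the converse, take orthonormal curves $e_*$ and $e_t$, $t\in\mathbb Z/N\mathbb Z$, and put
\[
X_t=\tfrac12(-1)^te_*+e_t+e_{t+1}.
\]
Distinct curves are at distance $\sqrt3$ if they are neighbours on the cycle, $2$ if they have the same parity, and $\sqrt5$ otherwise. Let $k_1>k_2>k_3$ be the corresponding kernel values. Put $k_0=\kappa(0)$, $\gamma=(k_2-k_3)/2$ and $\chi_t=(-1)^t$. If $P$ is the adjacency matrix of the cycle, the $N\times N$ kernel matrix is
\[
H=\tfrac12(k_2+k_3)\mathbf1\mathbf1^\top+\gamma\chi\chi^\top+B,\qquad B=(k_0-k_2)I+(k_1-k_3)P .
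\]
Here $\|B\|\le C_\kappa$. Represent a set of $r$ observations by its vector of counts $a\in[0,m]^N$, and put $\tilde a=a-(r/N)\mathbf1$. Its centred sum has squared norm $\tilde a^\top H\tilde a$, and $|\tilde a|^2\le mr(n-r)/n$.

For large $N$, the top eigenvector of $H$ on $\mathbf1^\perp$ is $\chi$, with eigenvalue $\Lambda\ge\gamma N/2$. So every gain is at most $m\Lambda$, and the split by parity attains this value.

Since $H$ has constant diagonal and constant row sums, Algorithm BS chooses an available $t$ maximizing $(Ha)_t$. Moving a copy of $X_t$ increases its lead, so the copies of a curve move consecutively. Suppose that the transferred curves form an arc. Then $|\chi^\top a|\le m$, so a neighbour of the arc leads every non-neighbour by at least $m(k_1-k_3-2\gamma)=m(k_1-k_2)>0$. Hence the arc grows one neighbour at a time, and $|\chi^\top a|\le\min\{m,r,n-r\}$ throughout.

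It follows that $\GB\le(2\gamma+\|B\|)m$. Relative to the split by parity, the number of misclassified observations is $n/2-|\chi^\top a|\ge n/2-m$. \qed

\subsection*{Proof of Theorem \ref{t:pop}}

Write $\phi_i=\phi(X_i)$, and let $m_1,\dots,m_K$ be the mean feature vectors of the populations. Note that $K\le1/\alpha$. During the first $K-1$ splits, we maintain labels $l(i)\in\{1,\dots,K\}$ and a number $V\le C_\alpha W$ with three properties:
\begin{enumerate}
\item[(i)] observations with the same label belong to the same cluster;
\item[(ii)] $\sum_ir_i^2\le V$, where $r_i=|\phi_i-m_{l(i)}|$;
\item[(iii)] at most $V/\Delta^2$ labels differ from the true ones.
\end{enumerate}
Initially we use the true labels and $V=W$. Each split will multiply $V$ by a constant depending only on $\alpha$. By the hypothesis, we may therefore take $V/(n\Delta^2)$ as small as needed in terms of $\alpha$. In particular, each label is carried by at least $\alpha n/2$ observations.

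\smallskip\noindent\underline{Step 1 (a cluster with several labels is selected)}: A cluster with one label has $\GB\le V$. Now consider a cluster $E$ with at least two labels, so that $|E|\ge\alpha n$. Let $D\ge\Delta$ be the diameter of the corresponding set of means, and let $\bar\phi$ be the mean of $E$.

One of these means is at distance at least $D/2$ from $\bar\phi$. At most $16V/D^2$ observations have $r_i>D/4$. So at least $\alpha n/4$ of the centred vectors $x_i=\phi_i-\bar\phi$ have norm at least $D/4$. The span of the vectors $m_l-\bar\phi$ shows that $\eta_K\le\sqrt{V/(\alpha n)}$ within $E$. Lemma \ref{l:key} now gives
\begin{equation}\label{e:big}
\GB\ge b^2nD^2,
\end{equation}
where $b\in(0,1)$ depends only on $\alpha$. While there are fewer than $K$ clusters, some cluster has several labels. So the selected cluster $E$ is of this kind.

\smallskip\noindent\underline{Step 2 (the cut avoids every mean)}: Put $\xi_i=\ip{x_i}u$. Let $c_1>c_2$ be the centres of the optimal split of these numbers, and let $\tau=(c_1+c_2)/2$. By optimality, $\xi_i\ge\tau$ on side 1 and $\xi_i\le\tau$ on side 2. The projected gain is at least $\GB$, so \eqref{e:big} gives $g:=c_1-c_2\ge bD$.

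Put $\varepsilon=\alpha b/200$. We claim that every label $l$ in $E$ satisfies
\begin{equation}\label{e:margin}
|\ip{m_l-\bar\phi}u-\tau|>\varepsilon D .
\end{equation}
Otherwise, by (ii), at least $\alpha n/4$ of the $\xi_i$ are within $2\varepsilon D$ of $\tau$. A set $F$ containing at least $\alpha n/8$ of them lies on one side, say side 2.

Move $F$ to side 1. With the centres fixed, this raises the sum of squares by at most $4\varepsilon Dg|F|$. Recentring side 1 then lowers it by at least $|F|^2g^2/(4n)$, because the mean of $F$ is at distance at least $g/2$ from $c_1$. Optimality therefore requires
\[
\varepsilon D\ge\frac{|F|g}{16n}\ge\frac{\alpha bD}{128},
\]
which is false. This proves \eqref{e:margin}.

\smallskip\noindent\underline{Step 3 (updating the labels)}: Assign each label in $E$ to the side of $\tau$ containing its projected mean. Call an observation \emph{stray} if it lies on the other side from its label. By \eqref{e:margin}, strays have $r_i\ge\varepsilon D$. So there are at most $V/(\varepsilon D)^2\le|E|/2$ of them.

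Each side receives a label. Otherwise one side $F$ consists of strays. For labels in $E$, we have $|m_l-\bar\phi|\le D+\sqrt{V/|E|}\le2D$. So strays satisfy $|x_i|\le(1+2/\varepsilon)r_i$, and
\[
G(F)\le2\sum_{i\in F}|x_i|^2\le2(1+2/\varepsilon)^2V .
\]
This contradicts \eqref{e:big}, since $G(F)\ge\GB$.

Give each stray any label assigned to its own side. This increases $r_i$ by at most $D\le r_i/\varepsilon$, and it changes at most $V/(\varepsilon\Delta)^2$ labels. Properties (i)--(iii) now hold with $(1+1/\varepsilon)^2V$ in place of $V$.

After $K-1$ splits, each cluster carries exactly one label. Disregard the at most $C_\alpha W/\Delta^2$ observations whose labels are wrong. The partition at this stage is then perfect. Earlier partitions are coarser and later ones are finer, which proves (a). Part (b) follows from \eqref{e:big} and the bound $\GB\le V$ for any set with one label. Finally, the oracle version has $W=0$, so no observation is disregarded. \qed

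\end{document}
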